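\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ub}{{\bar u}}

\begin{document}

\title{Three-User Gaussian Cognitive Interference Channel: How Much Cognition Does Capacity Require in Strong Interference?}
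\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the three-user Gaussian Cognitive Interference Channel (C-IFC) of Mirmohseni, Akhbari and Aref, one transmitter is given the messages of both primary users. We ask how few bits about these messages it can be given without losing a prescribed boundary point of the strong interference capacity region. We consider the maximal rate triples at which the correlations $\rho_1,\rho_2$ between the cognitive input and the primary inputs are both positive. When the bound on the cognitive user's own rate is tight and an explicit signal-to-noise condition holds, the least cognition rate is shown to be exactly $\max_{u=1,2}\{R_u+\frac12\log((\rho_1^2+\rho_2^2)/\rho_u^2)\}$. Lattice codebooks attain this rate, and the converse holds for all codes. When the cognitive user's own rate is zero and one correlation is small enough, no compression is possible and the least rate is $R_1+R_2$. At the other triples considered, it is found within a gap that depends only on ratios of gains. In particular, with unit powers, equal direct gains $a$ and equal cognitive-to-primary gains $c$, the sum-capacity requires exactly one primary rate plus half a bit if $c^2\leq2a^2$ and $(a+c/\sqrt2)^2\geq(1+\sqrt5)/2$. If $c^2>2a^2$, a rate that depends only on $c/a$ suffices.
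\end{abstract}

\section{Introduction}

An overlay cognitive radio pays for its use of the spectrum by relaying the primary messages. In the Cognitive Interference Channel (C-IFC) of \cite{DMT}, these messages are handed to it in advance and free of charge. In a real network they must be delivered over a backhaul link or in an earlier phase. With several primary users, it is natural to ask whether each message has to be delivered, or whether one shorter description can serve them all.

The strong interference capacity region of the two-user C-IFC was found in \cite{MYK}. Mirmohseni, Akhbari and Aref \cite{MAA} obtained the corresponding region for the Gaussian channel with \emph{two} primary users and \emph{one} cognitive user. If the cognitive user has no message of its own, their model becomes the interference channel with a cognitive relay \cite{RTDG,DRDT}. The survey \cite{MTD} compares such networks according to which whole messages each transmitter knows. Hong and Caire \cite{HC} let one transmitter of a two-user channel know a linear combination of the messages, and determined the sum generalized degrees of freedom. To the best of our knowledge, the least rate of side information that preserves the capacity found in \cite{MAA} has not been studied. The question has the same form as Cover's problem on the critical rate of a relay link \cite{Cover,WBO}.

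Two features of \cite{MAA} suggest that compression is possible. The cognitive transmitter cooperates through a single weighted sum $\rho_1X_1+\rho_2X_2$ of the primary inputs, and every receiver can decode the primary codewords one at a time. It is well known that structured codes make sums cheap to describe \cite{KM,KP} and to decode \cite{WNPS,NG}, and the term $\frac12\log((\rho_1^2+\rho_2^2)/\rho_u^2)$ in our results is familiar from lattice schemes \cite{KP,NCL}. The main issue is whether other codebooks can do better. The results on entropies of sums that we know do not decide this: \cite{ZG} treats linear codes, and the inequality of \cite{Tao} gains half a bit in total, rather than per channel use.

In this paper, we replace the two messages at the cognitive transmitter by an arbitrary function of them, of rate $R_0$. Under the Gaussian strong interference conditions of \cite{MAA}, we study the least rate $R_0^*$ at the maximal rate triples with $\rho_1,\rho_2>0$. Three kinds of behavior occur. If the bound on the cognitive user's rate $R_3$ is tight and the weights are balanced in the sense of (\ref{eqn:bal}), then $R_0^*$ is exactly \emph{one} primary rate plus the lattice term. If $R_3=0$ and one weight is small enough, then \emph{both} messages are needed in full. If the bound on $R_3$ is slack, then $R_0^*$ is at most a \emph{constant} determined by $\rho_1,\rho_2$ and the gain ratios. Outside the first two cases we do not obtain the exact value, but we determine it within a gap that depends only on the gain ratios.

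The converse shows that every optimal code lets the cognitive transmitter reconstruct the weighted sum when the bound on $R_3$ is tight. It then bounds what this sum reveals about each message. For that step we use Talagrand's inequality \cite{Tal} to replace a good codebook plus noise by Gaussian noise, an idea due to Polyanskiy and Wu \cite{PW}. Our lattice codebooks use the dithered shaping of \cite{CDL}, and our second scheme is in the style of hybrid coding \cite{MLK}.

Section~\ref{sec:model} gives the model and describes the maximal rate triples. Section~\ref{sec:ach} states two achievable cognition rates, and Section~\ref{sec:conv} contains the converse and the main results. Section~\ref{sec:ex} treats symmetric gains and a numerical example, and Section~\ref{sec:concl} concludes.

\section{Channel Model and Preliminaries}\label{sec:model}

Logarithms are binary, $\theta(x)=\frac12\log(1+x)$, and boldface letters denote vectors of length $n$. For $u\in\{1,2\}$, we write $\ub=3-u$. Transmitter~$t$ and Receiver~$r$ are called Tx$t$ and Rx$r$. With the powers absorbed into the gains, the channel of \cite{MAA} is
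\begin{align*}
Y_u&=a_uX_u+b_uX_\ub+c_uX_3+Z_u,\qquad u\in\{1,2\},\\
Y_3&=d_1X_1+d_2X_2+c_3X_3+Z_3.
\end{align*}
The noises are i.i.d.\ $\Nc(0,1)$, and every codeword has average power at most one. We assume that $a_1,a_2,c_1,c_2,c_3$ are nonzero. After changing signs of inputs and outputs, they are positive.

\begin{defi}\label{def:code}
A code of length $n$ has (i) independent messages $M_t$, uniform on sets $\Mc_t$, $t\in\{1,2,3\}$, (ii) a description $W=f_0(M_1,M_2)$ with values in a finite set $\Wc$, (iii) encoders $\bX_1=f_1(M_1)$, $\bX_2=f_2(M_2)$ and $\bX_3=f_3(W,M_3)$, and (iv) a decoder at each Rx$r$ that estimates $M_r$ from $\bY_r$.
\end{defi}

\begin{defi}
A triple $R=(R_1,R_2,R_3)$ is achievable with cognition rate $R_0$ if some sequence of codes with $n\to\infty$ has vanishing average error probabilities, $\liminf\frac1n\log|\Mc_t|\geq R_t$ for each $t$, and $\limsup\frac1n\log|\Wc|\leq R_0$. The least such $R_0$ is denoted by $R_0^*(R)$.
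\end{defi}

For $\rho=(\rho_1,\rho_2)$ in the unit disc, put $\sigma^2=1-\rho_1^2-\rho_2^2$, $g_u=a_u+c_u\rho_u$ and
\begin{equation*}
Q_u=Q_u(\rho)=a_u^2+2a_uc_u\rho_u+c_u^2(1-\rho_\ub^2)=g_u^2+c_u^2\sigma^2 .
\end{equation*}
Let $\Rc(\rho)$ be the set of nonnegative triples with
\begin{equation}\label{eqn:region}
R_3\leq\theta(c_3^2\sigma^2),\qquad R_u+R_3\leq\theta(Q_u),\quad u\in\{1,2\}.
\end{equation}
Replacing $\rho_u$ by $|\rho_u|$ can only enlarge $\Rc(\rho)$, so it is enough to consider the nonnegative quadrant $\Dc$ of the disc.

Single-letter informations are evaluated for $X_3=\rho_1X_1+\rho_2X_2+V$, where $X_1,X_2\sim\Nc(0,1)$ and $V\sim\Nc(0,\sigma^2)$ are independent. \emph{Throughout the paper} we assume the strong interference conditions $Set_G$ of \cite{MAA}, for all $\rho\in\Dc$:
\begin{align}
c_3&\leq\min\{c_1,c_2\},\label{eqn:C1}\\
\theta(Q_u)&\leq\min\{I(X_u;Y_\ub),\,I(X_u,X_3;Y_3|X_\ub)\}\quad\text{for both }u,\label{eqn:C2}\\
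I(X_u;Y_\ub)&\leq I(X_u;Y_3)\quad\text{for at least one }u.\label{eqn:C3}
\end{align}
Given (\ref{eqn:C1}), they hold if $b_1,b_2,d_1$ are large and $d_2$ is then taken large enough. By \cite[Theorem~5]{MAA}, the capacity region with $W=(M_1,M_2)$ is $\Cc=\bigcup_{\rho\in\Dc}\Rc(\rho)$. Hence $R_0^*(R)\leq R_1+R_2$ on $\Cc$.

A triple in $\Cc$ is \emph{maximal} if no other triple in $\Cc$ is at least as large in every coordinate.

\begin{lemma}\label{lem:max}
Let $\rho_1,\rho_2>0$ and $R\in\Rc(\rho)$. Then $R$ is maximal if and only if $R_u+R_3=\theta(Q_u)$ for both $u$ and one of the following holds:
\begin{itemize}
\item \textit{Type I:} $R_3=\theta(c_3^2\sigma^2)$ and $c_1c_2\rho_1\rho_2\leq a_1a_2$;
\item \textit{Type II:} $R_3<\theta(c_3^2\sigma^2)$ and $c_1c_2\rho_1\rho_2=a_1a_2$.
\end{itemize}
In both cases, $\rho$ is the only point $\gamma$ of the unit disc with $R\in\Rc(\gamma)$.
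\end{lemma}

\begin{IEEEproof}
For $\Delta=(\Delta_1,\Delta_2)$, we have
\begin{equation}\label{eqn:diff}
Q_u(\rho+\Delta)-Q_u(\rho)=2c_u(a_u\Delta_u-c_u\rho_\ub\Delta_\ub)-c_u^2\Delta_\ub^2 .
\end{equation}
A maximal triple clearly meets both sum bounds. If $c_1c_2\rho_1\rho_2>a_1a_2$, some $\Delta$ with negative coordinates makes the linear term of (\ref{eqn:diff}) positive for both $u$. A short step along $\Delta$ increases $Q_1$, $Q_2$ and $\sigma^2$, so $R$ is not maximal. If $c_1c_2\rho_1\rho_2<a_1a_2$, some $\Delta$ with positive coordinates makes both linear terms positive, so $R$ is not maximal unless the bound on $R_3$ is tight.

Conversely, let $R$ be of Type I or II, and suppose that $R\in\Rc(\rho+\Delta)$ with $\Delta\neq0$. Then (\ref{eqn:diff}) is nonnegative for both $u$. This excludes $\Delta_u\leq0\leq\Delta_\ub$. Hence $\Delta_1\Delta_2>0$, and $a_u\Delta_u>c_u\rho_\ub\Delta_\ub$ for both $u$. If the coordinates are negative, multiplying gives $a_1a_2<c_1c_2\rho_1\rho_2$, which is false. If they are positive, then $a_1a_2>c_1c_2\rho_1\rho_2$ and $\sigma^2$ decreases, which excludes Type II and Type I respectively. This proves uniqueness. A triple of $\Cc$ that dominates $R$ must therefore lie in $\Rc(\rho)$, and so it equals $R$.
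\end{IEEEproof}

Since $\rho_1\rho_2\leq\frac12(1-\sigma^2)$, triples of Type II exist exactly when $c_1c_2>2a_1a_2$. We do not study the edges $\rho_1\rho_2=0$.

\section{Achievable Cognition Rates}\label{sec:ach}

We give two ways of describing $\bS=\rho_1\bX_1+\rho_2\bX_2$ to Tx3. In the first, the scaled primary codebooks lie in cosets of one lattice, and $W$ specifies $\bS$ exactly. In the second, the codebooks are unstructured, and $W$ consists of a quantized version of $\bS$ and a hash of the messages. The quantization error takes the power that Tx3 does not need for its own message. In both schemes every receiver decodes all three messages. The proofs are in Appendix~\ref{app:ach}.

For $\rho_1,\rho_2>0$, let $\tau_u=\rho_\ub^2/\rho_u^2$, so that $\theta(\tau_u)=\frac12\log((\rho_1^2+\rho_2^2)/\rho_u^2)$.

\begin{theorem}\label{thm:lattice}
If $\rho_1,\rho_2>0$ and $R\in\Rc(\rho)$, then
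\begin{equation}\label{eqn:Phi}
R_0^*(R)\leq\Phi:=\max_{u\in\{1,2\}}\{R_u+\theta(\tau_u)\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:quant}
Let $\rho_1,\rho_2>0$ and $R\in\Rc(\rho)$. Define $\sigma_3^2$ by $R_3=\theta(c_3^2\sigma_3^2)$. If $\sigma_0^2:=\sigma^2-\sigma_3^2>0$, then
\begin{equation*}
R_0^*(R)\leq\theta\Big(\frac{\rho_1^2+\rho_2^2}{\sigma_0^2}\Big)+\max_{u\in\{1,2\}}\log\Big(1+\frac{c_u}{a_u}\Big).
\end{equation*}
\end{theorem}

\section{Converse and Minimum Cognition Rates}\label{sec:conv}

At a triple of Type I, the converse bounds the two terms of $H(W)=H(W|M_\ub)+I(W;M_\ub)$ separately.
\begin{itemize}
\item \textbf{One whole message:} Tx3 has no spare power, so $W$ must determine $\bS$ almost exactly. Together with $M_\ub$, it then determines $\bX_u$ almost exactly. This costs $R_u$.
\item \textbf{Leakage of the other message:} Each primary codeword must look Gaussian when it is observed at a low enough Signal-to-Noise Ratio (SNR). This limits how well one codeword can hide the other in $\bS$, and for balanced weights it costs $\theta(\tau_u)$.
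\end{itemize}
The SNR up to which we prove Gaussian behavior is
\begin{equation}\label{eqn:s}
s_u=\begin{cases}g_u^2,&\sigma=0,\\ g_u^2/N_u,&\sigma>0,\end{cases}
\qquad\text{where } N_u=c_u^2\Big(\sigma^2+\frac1{c_3^2}\Big).
\end{equation}
For a triple of Type I, put $\kappa_u=R_u-\theta(s_u)$. If $R_3=0$, then $\kappa_u=0$. Otherwise $2^{2\kappa_u}=c_u^2(1+Q_u)/(c_u^2+c_3^2Q_u)$. Thus $0\leq\kappa_u\leq\log(c_u/c_3)$ in all cases.

\begin{theorem}\label{thm:main}
Let $R$ be of Type I, and let $u$ attain the maximum in (\ref{eqn:Phi}).
\begin{enumerate}
\item We have $R_0^*(R)=\Phi$ whenever
\begin{equation}\label{eqn:bal}
s_\ub\geq\tau_u\,\frac{1+s_u}{s_u}.
\end{equation}
\item If $R_3=0$ or $c_\ub=c_3$, we have $R_0^*(R)=R_1+R_2$ whenever
\begin{equation}\label{eqn:skew}
s_\ub\leq\tau_u\,\frac{s_u}{1+s_u}.
\end{equation}
\item In every case,
\begin{equation*}
0\leq\min\{\Phi,R_1+R_2\}-R_0^*(R)\leq\kappa_\ub+\theta\Big(\frac1{1+4s_u}\Big)\leq\log\frac{c_\ub}{c_3}+\frac12 .
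\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
For triples of Type I with $R_3=0$, the theorem gives
\begin{equation*}
R_0^*(R)=\min\Big\{R_1+R_2,\ \max_{u}\Big(R_u+\log\frac1{\rho_u}\Big)\Big\},
\end{equation*}
except possibly when $s_\ub/\tau_u$ is within a factor $1+1/s_u$ of one for the maximizing $u$. Part 2 applies for all small $\rho_1>0$. Hence every channel considered here has a boundary arc on which the full cognition assumed in \cite{MAA} is necessary. At the end point $\rho=(0,1)$, Tx3 only repeats $\bX_2$ and rate $R_2$ suffices, so $R_0^*$ is discontinuous there.
\end{remark}

The proof uses three lemmas. For random vectors, let $\langle\bA,\bB\rangle=\frac1nE[\bA^{T}\bB]$ and $\|\bA\|^2=\langle\bA,\bA\rangle$. The symbols $\bZ,\bZ'$ denote standard Gaussian vectors independent of everything else. We repeatedly use the maximum-entropy bound
\begin{equation}\label{eqn:maxent}
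h(\bA|M)\leq\frac n2\log\big(2\pi e\|\bA-\phi(M)\|^2\big),
\end{equation}
which holds for every function $\phi$.

For a sequence of random vectors, we write $\bA\approx\Nc(v)$ if $\bA$ can be coupled with $\bG\sim\Nc(0,vI_n)$ so that $\|\bA-\bG\|\to0$. This property depends only on the law of $\bA$. By the triangle inequality for the Wasserstein distance, it passes to any $\bA'$ with $\|\bA-\bA'\|\to0$. It is also preserved, with the obvious change of $v$, by scaling and by adding independent white Gaussian noise.

\begin{lemma}\label{lem:gauss}
Let $v,t>0$, and let $M$ take finitely many values.
\begin{enumerate}
\item If $\|\bA\|^2\leq v+o(1)$ and $h(\bA|M)\geq\frac n2\log(2\pi ev)-o(n)$, then $\bA\approx\Nc(v)$, and $\bG$ can be taken independent of $M$.
\item If $\bA\approx\Nc(v)$, then $h(\bA+\sqrt t\,\bZ')\geq\frac n2\log(2\pi e(v+t))-o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
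These are standard facts (cf.\ \cite{PW}). A proof is included in Appendix~\ref{app:gauss}.
\end{IEEEproof}

Now fix a triple $R$ of Type I or II and any sequence of codes achieving it. Subtract from each input its mean. This changes no information quantity, and afterwards $\|\bX_t\|\leq1$ and $\langle\bX_1,\bX_2\rangle=0$. Define
\begin{equation*}
\bS=\rho_1\bX_1+\rho_2\bX_2,\qquad\bV=\bX_3-\bS,\qquad\bar\bV=E[\bV|M_1,M_2].
\end{equation*}
By Definition~\ref{def:code}, the vector $\hat\bS:=\bS+\bar\bV=E[\bX_3|M_1,M_2]$ is a function of $W$.

\begin{lemma}\label{lem:rigid}
We have $\|\bV\|^2\leq\sigma^2+o(1)$. If $R$ is of Type I, then also $\|\bar\bV\|\to0$, and
\begin{equation}\label{eqn:gausslike}
\sqrt x\,\bX_u+\bZ\approx\Nc(1+x)\qquad\text{for }0\leq x\leq s_u,\quad u\in\{1,2\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fano's inequality and the independence of the messages give
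\begin{align}
nR_3-o(n)&\leq I(M_3;\bY_3|M_1,M_2)=h(c_3\bX_3+\bZ_3|M_1,M_2)-h(\bZ_3),\label{eqn:F1}\\
n(R_u+R_3)-o(n)&\leq I(M_u;\bY_u|M_\ub)+I(M_3;\bY_3|M_1,M_2)\nonumber\\
&\stackrel{(a)}{\leq}I(M_u,M_3;\bY_u|M_\ub)=h(a_u\bX_u+c_u\bX_3+\bZ_u|M_\ub)-h(\bZ_u).\label{eqn:F2}
\end{align}
Here (a) holds because, by (\ref{eqn:C1}), $\bY_3$ is a degraded version of $\bY_u$ once $(M_1,M_2)$ is known.

Let $\gamma_u=\langle\bX_u,\bX_3\rangle$. Expanding the squares, we obtain
\begin{equation}\label{eqn:norms}
\|\bX_3-\gamma_1\bX_1-\gamma_2\bX_2\|^2\leq1-\gamma_1^2-\gamma_2^2,\qquad
\|a_u\bX_u+c_u(\bX_3-\gamma_\ub\bX_\ub)\|^2\leq Q_u(\gamma).
\end{equation}
By (\ref{eqn:maxent}) and (\ref{eqn:F1})--(\ref{eqn:norms}), every limit point $\gamma^*$ of $\gamma$ lies in the unit disc and satisfies $R\in\Rc(\gamma^*)$. Lemma~\ref{lem:max} shows that $\gamma\to\rho$. Put
\begin{equation*}
\bT_u=a_u\bX_u+c_u(\bX_3-\rho_\ub\bX_\ub)+\bZ_u=g_u\bX_u+c_u\bV+\bZ_u .
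\end{equation*}
Then (\ref{eqn:norms}) gives $\|\bV\|^2\leq\sigma^2+o(1)$ and $\|\bT_u\|^2\leq1+Q_u+o(1)$. Since $R_u+R_3=\theta(Q_u)$, inequality (\ref{eqn:F2}) and Lemma~\ref{lem:gauss} yield
\begin{equation}\label{eqn:T}
\bT_u\approx\Nc(1+Q_u).
\end{equation}

Now let $R$ be of Type I. From (\ref{eqn:maxent}) and (\ref{eqn:F1}),
\begin{equation*}
\theta(c_3^2\sigma^2)-o(1)\leq\theta(c_3^2\|\bV-\bar\bV\|^2)=\theta\big(c_3^2(\|\bV\|^2-\|\bar\bV\|^2)\big),
\end{equation*}
so $\|\bar\bV\|\to0$.

It suffices to prove (\ref{eqn:gausslike}) for $x=s_u$, since smaller values follow by scaling and adding noise. If $\sigma=0$, then $\|\bV\|\to0$, and the claim follows from (\ref{eqn:T}). Let $\sigma>0$. Adding independent noise of variance $c_u^2/c_3^2-1$ to $\bT_u$ shows that
\begin{equation}\label{eqn:T2}
g_u\bX_u+\frac{c_u}{c_3}(c_3\bV+\bZ_3)\approx\Nc(g_u^2+N_u).
\end{equation}
Apply Lemma~\ref{lem:gauss} to $c_3\bV+\bZ_3$ with $M=(M_1,M_2)$, using (\ref{eqn:F1}). We obtain $\bG\sim\Nc(0,(1+c_3^2\sigma^2)I_n)$, \emph{independent of} $\bX_u$, with $\|c_3\bV+\bZ_3-\bG\|\to0$. Substituting $\bG$ in (\ref{eqn:T2}) and dividing by $\sqrt{N_u}$ proves the claim.
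\end{IEEEproof}

\begin{lemma}\label{lem:leak}
If $R$ is of Type I, $0\leq x\leq s_u$ and $0\leq y\leq s_\ub$, then
\begin{equation*}
\liminf\frac1nI(W;M_\ub)\geq\theta(y)-\theta(\omega),\qquad
\text{where }\omega=\frac{\big(\sqrt{y(1+x)}-\sqrt{\tau_ux}\big)^2}{1+\tau_u}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Introduce the auxiliary observation
\begin{equation*}
\bB=\sqrt{y(1+x)}\,\bX_\ub+\big(\sqrt x\,\bX_u+\bZ\big).
\end{equation*}
The term in parentheses is independent of $\bX_\ub$. By (\ref{eqn:gausslike}), it is within $o(1)$ of $\sqrt{1+x}\,\bG$ for a standard Gaussian $\bG$ that is also independent of $\bX_\ub$. So $\bB$ is within $o(1)$ of $\sqrt{1+x}(\sqrt y\,\bX_\ub+\bG)$. Using (\ref{eqn:gausslike}) again, now for $\ub$, we get $\bB\approx\Nc((1+x)(1+y))$. For $t>0$ and $\bB_t=\bB+\sqrt t\,\bZ'$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eqn:hB}
h(\bB_t)\geq\frac n2\log\big(2\pi e((1+x)(1+y)+t)\big)-o(n).
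\end{equation}
Next, subtract from $\bB_t$ the function $\lambda\hat\bS$ of $W$. We have $\|\hat\bS-\bS\|\to0$ and
\begin{equation*}
\min_\lambda\Big\{(\sqrt x-\lambda\rho_u)^2+(\sqrt{y(1+x)}-\lambda\rho_\ub)^2\Big\}=\omega .
\end{equation*}
Hence (\ref{eqn:maxent}) gives
\begin{equation}\label{eqn:hBW}
h(\bB_t|W)\leq\frac n2\log\big(2\pi e(1+t+\omega)\big)+o(n).
\end{equation}
Finally,
\begin{align*}
h(\bB_t)-h(\bB_t|W)&\leq I(W;M_\ub)+I(W;\bB_t|M_\ub)\\
&\stackrel{(a)}{\leq}I(W;M_\ub)+I(M_u;\bB_t|M_\ub)\stackrel{(b)}{\leq}I(W;M_\ub)+n\theta(x),
\end{align*}
where (a) holds because $W$ is a function of $(M_1,M_2)$, and (b) follows from (\ref{eqn:maxent}). Insert (\ref{eqn:hB}) and (\ref{eqn:hBW}), let $n\to\infty$, and then let $t\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\underline{Achievability:} Theorem~\ref{thm:lattice} and the choice $W=(M_1,M_2)$ give $R_0^*\leq\min\{\Phi,R_1+R_2\}$.

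\underline{Converse:} The vector $\hat\bX_u=(\hat\bS-\rho_\ub\bX_\ub)/\rho_u=\bX_u+\bar\bV/\rho_u$ is a function of $(W,M_\ub)$. Thus
\begin{align*}
nR_u-o(n)&\leq I(M_u;\bY_u,W,M_3|M_\ub)\\
&\stackrel{(a)}{=}H(W|M_\ub)+I(M_u;\bY_u|M_\ub,W,M_3)\\
&\stackrel{(b)}{\leq}H(W|M_\ub)+n\theta\big(a_u^2\|\bar\bV\|^2/\rho_u^2\big).
\end{align*}
Here (a) holds because $M_3$ is independent of $(M_1,M_2,W)$. Step (b) follows from (\ref{eqn:maxent}), since the conditioning determines $\hat\bX_u$, $\bX_\ub$ and $\bX_3$. The last term is $o(n)$ by Lemma~\ref{lem:rigid}. Adding the bound of Lemma~\ref{lem:leak}, we obtain
\begin{equation}\label{eqn:lower}
R_0^*\geq R_u+\theta(y)-\theta(\omega)\qquad\text{for all }0\leq x\leq s_u,\ 0\leq y\leq s_\ub.
\end{equation}
We choose $(x,y)$ in three ways.

Under (\ref{eqn:bal}), take $x=s_u$ and $y=\tau_u(1+x)/x$. Then $\omega=\tau_u/(x(1+\tau_u))$ and $1+y=(1+\tau_u)(1+\omega)$. So $R_0^*\geq R_u+\theta(\tau_u)=\Phi$, which proves part 1.

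Under (\ref{eqn:skew}), take $y=s_\ub$ and $x=y/(\tau_u-y)$, which is at most $s_u$. Then $\omega=0$, so $R_0^*\geq R_u+\theta(s_\ub)=R_1+R_2-\kappa_\ub$. This proves part 2.

If neither condition holds, take $x=s_u$ and $y=\min\{\tau_u,s_\ub\}$. Then $\tau_ux\leq y(1+x)\leq\tau_u(1+x)$, so
\begin{equation*}
\omega\leq(\sqrt{1+x}-\sqrt x)^2\leq\frac1{1+4x}.
\end{equation*}
Also $R_u+\theta(y)=\min\{\Phi,R_1+R_2-\kappa_\ub\}$. Together with the two previous cases, this proves part 3.
\end{IEEEproof}

\begin{remark}[Unstructured codebooks]
Suppose that $(M_1,M_2)$ can be decoded from $\bS+\sqrt t\,\bZ$ for some fixed $t>0$. By the multiple access coding theorem, this holds with high probability for the independent Gaussian codebooks of \cite{MAA}. At a triple of Type I, Lemma~\ref{lem:rigid} then gives
\begin{equation*}
H(W)\geq I(M_1,M_2;\bS+\sqrt t\,\bZ)-n\theta(\|\bar\bV\|^2/t)\geq n(R_1+R_2)-o(n).
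\end{equation*}
With such primary codebooks, no choice of description saves any rate.
\end{remark}

\begin{remark}[Leaving the boundary]
Theorem~\ref{thm:main} concerns attaining a boundary point exactly. Replace $\rho$ by $\sqrt{1-\epsilon}\,\rho$ and keep $R_3$. Each $Q_u$ is multiplied by at least $\sqrt{1-\epsilon}$, so each primary rate falls by at most $\frac14\log\frac1{1-\epsilon}$. By Theorem~\ref{thm:quant}, cognition rate $\frac12\log\frac1\epsilon+\max_u\log(1+c_u/a_u)$ then suffices.
\end{remark}

Next, we turn to the triples of Type II, where Tx3 has spare power on the boundary itself.

\begin{theorem}\label{thm:typeII}
Let $R$ be of Type II, and let $K$ be the ratio of the largest to the smallest of $a_1,a_2,c_1,c_2,c_3$. With $L=\theta(c_3^2)-\theta(c_3^2\sigma^2)$, which is at most $\frac12\log(1/\sigma^2)$,
\begin{equation*}
L-3\log K\leq R_0^*(R)\leq L+\frac32+3\log K .
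\end{equation*}
\end{theorem}

\begin{IEEEproof}
Since $c_1c_2\rho_1\rho_2=a_1a_2$, we have $\rho_u\geq K^{-2}$ and $a_1/\rho_1=c_1c_2\rho_2/a_2\leq K^2c_3$. Also $c_3^2/K^2\leq Q_u\leq4K^2c_3^2$.

\underline{Achievability:} Theorems~\ref{thm:lattice} and \ref{thm:quant} give, respectively,
\begin{equation*}
R_0^*\leq\frac12\log\frac{1+c_3^2}{1+c_3^2\sigma_3^2}+1+3\log K,\qquad
R_0^*\leq\frac12\log\frac{1+c_3^2}{c_3^2\sigma_0^2}+1+\log K .
\end{equation*}
The two denominators add up to $1+c_3^2\sigma^2$, so one of them is at least half of this sum.

\underline{Converse:} By (\ref{eqn:F2}), $n\theta(Q_1)-o(n)\leq H(W)+I(M_1,M_3;\bY_1|M_2,W)$. Subtracting the function $a_1\hat\bX_1+b_1\bX_2+c_1\hat\bS$ of $(M_2,W)$ from $\bY_1$ leaves
\begin{equation*}
-\frac{a_1}{\rho_1}\bar\bV+c_1(\bV-\bar\bV)+\bZ_1 .
\end{equation*}
The three terms are orthogonal, so Lemma~\ref{lem:rigid} bounds the power by $1+K^4c_3^2\sigma^2+o(1)$. By (\ref{eqn:maxent}), $R_0^*\geq\theta(c_3^2/K^2)-\theta(K^4c_3^2\sigma^2)\geq L-3\log K$.
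\end{IEEEproof}

\section{Symmetric Gains and Numerical Examples}\label{sec:ex}

With symmetric gains, the cognition needed for the sum-capacity changes its nature at one value of the gain ratio.

\begin{theorem}\label{thm:sym}
Let $a_1=a_2=a$ and $c_1=c_2=c$. The sum-capacity $C_\Sigma$ is attained only at $R=(C_\Sigma/2,C_\Sigma/2,0)$. If $c^2\leq2a^2$ and $(a+c/\sqrt2)^2\geq(1+\sqrt5)/2$, then
\begin{equation*}
R_0^*(R)=\frac{C_\Sigma}{2}+\frac12 .
\end{equation*}
If $c^2>2a^2$, then
\begin{equation*}
R_0^*(R)\leq\frac12\log\frac{c^2}{c^2-2a^2}+\log\Big(1+\frac ca\Big).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By (\ref{eqn:region}) and concavity, $R_1+R_2+R_3\leq2\theta((Q_1+Q_2)/2)-R_3$. Up to an additive constant, $Q_1+Q_2$ equals $-c^2\sum_u(\rho_u-a/c)^2$. Its only maximizer on the disc is $\rho_1=\rho_2=\min\{a/c,1/\sqrt2\}$, where $Q_1=Q_2$. This proves the first claim.

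If $c^2\leq2a^2$, the triple is of Type I with $\tau_u=1$ and $s_1=s_2=(a+c/\sqrt2)^2$. Condition (\ref{eqn:bal}) reads $s_1^2\geq1+s_1$, and Theorem~\ref{thm:main} applies. If $c^2>2a^2$, apply Theorem~\ref{thm:quant} with $\sigma_0^2=1-2a^2/c^2$.
\end{IEEEproof}

The numerical example of \cite{MAA} has $a_1^2=c_3^2=3$, $a_2^2=6$, $c_1^2=c_2^2=4.5$, $b_1^2=150$, $b_2^2=147$, $d_1^2=27$ and $d_2^2=1350$. Here $c_1c_2<2a_1a_2$, so there are no triples of Type II. Table~\ref{tbl:num} lists six maximal triples at which Theorem~\ref{thm:main} is exact. In the first row, one third of the side information assumed in \cite{MAA} can be dropped. On the face $R_3=0$, numerical evaluation shows that part 1 or part 2 applies outside the intervals $0.19<\rho_1<0.24$ and $0.24<\rho_2<0.27$. Inside them, the gap of part 3 is below $0.04$ bit.

\begin{table}[htb]
\caption{Minimum cognition rate in the example of \cite{MAA} (bits per channel use)}
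\label{tbl:num}\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$(\rho_1,\rho_2)$&$R_1$&$R_2$&$R_3$&$R_1+R_2$&$R_0^*$&Theorem~\ref{thm:main}\\ \hline\hline
$(1/\sqrt2,1/\sqrt2)$&1.758&2.026&0&3.785&2.526&part 1\\ \hline
$(0.6,0.8)$&1.663&2.093&0&3.756&2.415&part 1\\ \hline
$(0.28,0.96)$&1.340&2.200&0&3.541&3.177&part 1\\ \hline
$(0.1,\sqrt{0.99})$&1.128&2.223&0&3.351&3.351&part 2\\ \hline
$(0.6,0.6)$&1.309&1.565&0.440&2.874&2.065&part 1\\ \hline
$(0.5,0.5)$&1.072&1.319&0.661&2.391&1.819&part 1\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We studied the rate of side information that the cognitive transmitter needs at the maximal triples, with $\rho_1,\rho_2>0$, of the Gaussian three-user C-IFC in strong interference. At triples of Type I satisfying (\ref{eqn:bal}), describing a sum of lattice codewords is exactly optimal at finite SNR. When $R_3=0$ and one weight is small enough, nothing shorter than the two messages suffices. The exact value remains open at the triples of Type I not covered by parts 1 and 2 of Theorem~\ref{thm:main}, and at those of Type II. At all of these it was determined within a gap that depends only on the gain ratios.

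\appendices

\section{Proofs of Theorem~\ref{thm:lattice} and Theorem~\ref{thm:quant}}\label{app:ach}

\textit{\textbf{Decoding Order}:} Fix $R\in\Rc(\rho)$. Each Rx$r$ has an ordering $(k,l)$ of $\{1,2\}$ with
\begin{equation}\label{eqn:order}
R_k\leq I(X_k;Y_r),\qquad R_l+R_3\leq I(X_l,X_3;Y_r|X_k).
\end{equation}
For $r\in\{1,2\}$, take $l=r$ and use (\ref{eqn:region}) and (\ref{eqn:C2}). For $r=3$, take for $k$ the index given by (\ref{eqn:C3}), and use (\ref{eqn:C2}). Moreover, the gain from Tx$l$ to Rx$r$ has magnitude at least $a_l$. For $r=3$, this is (\ref{eqn:C2}) at the point $\rho_l=0$, $\rho_k=1$.

\textit{\textbf{Rates and Power}:} Fix $\eta>0$ and use the message rates $\max\{R_t-\eta,0\}$. A message of rate zero takes one value and causes no error event. To meet the power constraints, we design the code for gains multiplied by $\beta<1$, multiply the inputs by $\beta$, and replace any input of excess power by zero. Each packing inequality used below has a margin of at least $\eta/2$, so it survives for $\beta$ close to one. We therefore suppress $\beta$. The typicality parameters are chosen small after $\eta$ and $\beta$. We average the error probability over the code, assume by symmetry that $(1,1,1)$ is sent, and finally let $\eta\to0$.

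\textit{\textbf{Typicality}:} Let $(A,B)$ be a zero mean Gaussian tuple with density $p$. Let $\Tc_\epsilon$ be the set of tuples of vectors whose normalized inner products are all within $\epsilon$ of the corresponding covariances. Let $q$ be a zero mean Gaussian density for $A$, and put $D=E_p\log(p(A|B)/q(A))$. The normalized log-likelihood ratio is an affine function of the inner products. So on $\Tc_\epsilon$ it is within $\delta$ of $D$, where $\delta\to0$ as $\epsilon\to0$. Consequently, if $\bA'$ is i.i.d.\ with density $q$, then for every fixed $\mathbf b$,
\begin{equation}\label{eqn:pack}
2^{-n(D+\delta)}P_p\big((\bA,\mathbf b)\in\Tc_\epsilon\,|\,\bB=\mathbf b\big)\leq P\big((\bA',\mathbf b)\in\Tc_\epsilon\big)\leq2^{-n(D-\delta)}.
\end{equation}
If $q$ is the marginal of $A$, then $D=I(A;B)$. Variables of zero variance are omitted from all tuples.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lattice}]
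We use Siegel's mean value theorem \cite{Siegel}. For $n\geq2$ and $\nu>0$, there is a random lattice $\Lambda\subset\mathbb R^n$ of covolume $\nu$ such that, for all measurable $\phi\geq0$,
\begin{equation}\label{eqn:siegel}
E\sum_{\lambda\in\Lambda\setminus\{0\}}\phi(\lambda)=\frac1\nu\int\phi(\bx)\,d\bx .
\end{equation}

\textit{\textbf{Codebook Generation}:} Take $\nu^{1/n}=\sqrt{2\pi e}\,\min_u\rho_u2^{-R_u}$. The lattice $\Lambda_u=\Lambda/\rho_u$ then has covolume $\nu_u\leq(2\pi e)^{n/2}2^{-nR_u}$. Let $f$ be the standard Gaussian density on $\mathbb R^n$, and let $F_u(\bx)=\sum_{\lambda\in\Lambda_u}f(\bx+\lambda)$. Draw dithers $\xi_1,\xi_2\sim f$, independently of each other and of $\Lambda$. Given these, draw the codewords $\bX_u(m_u)$ independently from $\xi_u+\Lambda_u$, giving the point $\bx$ probability $f(\bx)/F_u(\xi_u)$.

All the sums $\bS(m_1,m_2)=\rho_1\bX_1(m_1)+\rho_2\bX_2(m_2)$ lie in the coset $\rho_1\xi_1+\rho_2\xi_2+\Lambda$. For every point $\mathbf s$ of this coset and every $m_3$, draw an independent $\bV(\mathbf s,m_3)\sim\Nc(0,\sigma^2I_n)$. Let $\Lc$ list the points of the coset whose squared length is at most $n(\rho_1^2+\rho_2^2)(1+\epsilon)$.

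\textit{\textbf{Encoding}:} If $\bS=\bS(m_1,m_2)$ is among the first $2^{n(\Phi+\eta)}$ points of $\Lc$, then $W$ is its position, and Tx3 sends $\bS+\bV(\bS,m_3)$. Otherwise an error is declared.

\textit{\textbf{Decoding}:} Rx$r$ finds the unique $m_k$ with $(\bX_k(m_k),\bY_r)\in\Tc_\epsilon$. It then finds the unique $(m_l,m_3)$ with
\begin{equation*}
\big(\bX_1(m_1),\bX_2(m_2),\bV(\bS(m_1,m_2),m_3),\bY_r\big)\in\Tc_\epsilon .
\end{equation*}

\textit{\textbf{Error Analysis}:} Given $\Lambda$, the coset of $\xi_u$ has density $F_u$ on a fundamental cell of $\Lambda_u$. Integrating over the cell gives two facts \cite[Lemmas 2 and 5]{CDL}: the sent codeword $\bX_u$ has density $f$, and $P(F_u(\bX_u)<1/(n\nu_u))\leq1/n$. Hence the collection $\Omega=(\bX_1,\bX_2,\bV,\bZ_1,\bZ_2,\bZ_3)$ of sent codewords and noises has the intended Gaussian law and is independent of $\Lambda$.

The coset of sums is $\bS+\Lambda$, and $\bS$ is independent of $\Lambda$. A ball of squared radius $nv$ has volume at most $(2\pi ev)^{n/2}$, so (\ref{eqn:siegel}) gives $E|\Lc|\leq1+2^{n(\Phi+\theta(\epsilon))}$. By Markov's inequality and the law of large numbers, encoding succeeds with probability tending to one. We may therefore analyze the outputs produced by $\bX_3=\bS+\bV$. These are functions of $\Omega$, and the sent tuple is typical with probability tending to one.

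Let $\mathcal E$ be the event that $F_u(\bX_u)\geq1/(n\nu_u)$ and $\bX_u^T\bX_u\geq n(1-\epsilon)$ for both $u$. Then $P(\mathcal E)\to1$. Given $(\Lambda,\Omega)$, the codeword $\bX_u'$ of a wrong message has probabilities $f(\cdot)/F_u(\bX_u)$ on $\bX_u+\Lambda_u$. Thus
\begin{equation*}
P(\mathcal E,\ \bX_u'=\bX_u)\leq n\nu_u(2\pi)^{-n/2}e^{-n(1-\epsilon)/2}\leq n\,e^{n\epsilon/2}\,2^{-nR_u}.
\end{equation*}
By the union bound, with high probability no wrong message shares the sent codeword. Furthermore, for every measurable $\phi\geq0$,
\begin{align}
E\big[1_{\mathcal E}\,1_{\{\bX_u'\neq\bX_u\}}\,\phi(\bX_u',\Omega)\big]
&\leq n\nu_u\,E\sum_{\lambda\in\Lambda_u\setminus\{0\}}f(\bX_u+\lambda)\,\phi(\bX_u+\lambda,\Omega)\nonumber\\
&=n\,E\int f(\bx)\,\phi(\bx,\Omega)\,d\bx,\label{eqn:indep}
\end{align}
where the equality is (\ref{eqn:siegel}) applied for fixed $\Omega$. Up to the factor $n$, a wrong codeword therefore acts as an independent Gaussian vector. Also, if $\bX_l'\neq\bX_l$ and $m_k$ is correct, then the sum differs from $\bS$, so the associated $\bV$-codewords are independent of $(\Omega,\bX_l')$.

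By (\ref{eqn:pack}) and (\ref{eqn:indep}), the pairwise error exponents are the following, up to $\delta$:
\begin{itemize}
\item $I(X_k;Y_r)$ for a wrong $m_k$;
\item $I(X_l,V;X_k,Y_r)=I(X_l,X_3;Y_r|X_k)$ for a wrong $m_l$ and any $m_3$;
\item $I(V;X_1,X_2,Y_r)=\theta(c_r^2\sigma^2)\geq R_3$ for the correct $m_l$ and a wrong $m_3$.
\end{itemize}
The union bound and (\ref{eqn:order}) complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:quant}]
Split $V=V_0+V_3$ into independent Gaussians of variances $\sigma_0^2$ and $\sigma_3^2$. Let $U=\rho_1X_1+\rho_2X_2+V_0$, so that $X_3=U+V_3$. Put
\begin{equation*}
I_0=I(U;X_1,X_2)=\theta\Big(\frac{\rho_1^2+\rho_2^2}{\sigma_0^2}\Big),\qquad R_J=\max_u\log\Big(1+\frac{c_u}{a_u}\Big).
\end{equation*}

\textit{\textbf{Codebook Generation}:} All choices are independent. Draw standard Gaussian codewords $\bX_u(m_u)$, and hash values $j(m_1,m_2)$ uniform on $2^{nR_J}$ indices. For each $j$ and each $i\leq2^{n(I_0+\eta/2)}$, draw $\bU(j,i)$ and $\bV_3(j,i,m_3)$ i.i.d.\ with the laws of $U$ and $V_3$.

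\textit{\textbf{Encoding}:} Let $j=j(m_1,m_2)$, and let $i$ be the first index with $(\bX_1(m_1),\bX_2(m_2),\bU(j,i))\in\Tc_{\epsilon'}$, where $\epsilon'$ is small compared with $\epsilon$. Set $W=(j,i)$. Tx3 sends $\bU(W)+\bV_3(W,m_3)$. By the lower bound in (\ref{eqn:pack}), such an index exists with probability tending to one. Since $\bV_3$ and the noises are independent of this choice, the sent tuple and each output then lie in $\Tc_\epsilon$ with high probability.

\textit{\textbf{Decoding}:} Rx$r$ decodes $m_k$ as before. It then finds the unique $m_l$ such that, with $j=j(m_1,m_2)$ and for some $(i,m_3)$,
\begin{equation*}
\big(\bX_1(m_1),\bX_2(m_2),\bU(j,i),\bV_3(j,i,m_3),\bY_r\big)\in\Tc_\epsilon .
\end{equation*}
Finally, it computes $W$ from $(m_1,m_2)$ and decodes $m_3$ by the same test with $(j,i)=W$.

\textit{\textbf{Error Analysis}:} The first step succeeds by (\ref{eqn:order}), and the last because $R_3\leq\theta(c_r^2\sigma_3^2)$. For the second step, condition on $W$, the sent codewords and the noises. The codeword and the hash value of a wrong $m_l$ are independent of these. There are two cases.

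If $(j,i)\neq W$, then $\bU(j,i)$ has either its original law, or that law conditioned on failing the encoder's test. Since $I_0>0$, failing has probability at least $\frac12$ for large $n$. Up to a factor two, we may thus apply (\ref{eqn:pack}) with $A=(X_l,U,V_3)$, $B=(X_k,Y_r)$ and $q$ the product of the three marginals. The exponent is
\begin{equation*}
D=I(X_l;U)+I(X_l,U,V_3;X_k,Y_r)=I_0+I(X_l,X_3;Y_r|X_k).
\end{equation*}
There are at most $2^{n(R_l+R_3+I_0-\eta/2)}$ candidates, so (\ref{eqn:order}) suffices.

The case $(j,i)=W$ requires a hash collision, which has probability $2^{-nR_J}$. Apply (\ref{eqn:pack}) to the wrong codeword $\bX_l'$ alone. The exponent $I(X_l;X_k,U,V_3,Y_r)$ is at least $\theta(a_l^2)$, because the gain from Tx$l$ to Rx$r$ has magnitude at least $a_l$. There are at most $2^{n(R_l+R_3-\eta)}$ candidates, and
\begin{equation*}
R_l+R_3\leq\theta\big((a_l+c_l)^2\big)\leq\theta(a_l^2)+R_J .
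\end{equation*}
So the error probability vanishes, and $W$ has rate $I_0+R_J+\eta/2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $\Gamma_v$ denote the law $\Nc(0,vI_n)$. Talagrand's inequality \cite{Tal} states that a random vector $\bA$ with law $P$ can be coupled with $\bG\sim\Gamma_v$ so that $n\|\bA-\bG\|^2\leq(2v\ln2)\,D(P\|\Gamma_v)$. We also use the identity
\begin{equation}\label{eqn:KL}
\sum_mP(M=m)\,D(P_{\bA|M=m}\|\Gamma_v)=\frac n2\log(2\pi v)+\frac{n\|\bA\|^2}{2v}\log e-h(\bA|M).
\end{equation}
In part 1, the right side of (\ref{eqn:KL}) is $o(n)$. Apply Talagrand's inequality for each value $m$, and average. The resulting $\bG$ has law $\Gamma_v$ given every $m$, so it is independent of $M$.

In part 2, let $(\bA,\bG)$ be a coupling with $\|\bA-\bG\|\to0$. Joint convexity of divergence gives
\begin{equation*}
D(P_{\bA+\sqrt t\,\bZ'}\|\Gamma_{v+t})\leq\frac{n\|\bA-\bG\|^2}{2t}\log e=o(n).
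\end{equation*}
Since $\|\bA+\sqrt t\,\bZ'\|^2\to v+t$, the claim follows from (\ref{eqn:KL}) with a constant $M$.

\begin{thebibliography}{99}

\bibitem{DMT} N.~Devroye, P.~Mitran, and V.~Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.

\bibitem{MYK} I.~Mari\'c, R.~D. Yates, and G.~Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{MAA} M.~Mirmohseni, B.~Akhbari, and M.~R. Aref, ``Three-user cognitive interference channel: Capacity region with strong interference,'' arXiv:1206.4226, 2012.

\bibitem{RTDG} S.~Rini, D.~Tuninetti, N.~Devroye, and A.~Goldsmith, ``On the capacity of the interference channel with a cognitive relay,'' arXiv:1107.4600, 2011.

\bibitem{DRDT} A.~Dytso, S.~Rini, N.~Devroye, and D.~Tuninetti, ``On the capacity region of the two-user interference channel with a cognitive relay,'' arXiv:1409.2370, 2014.

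\bibitem{MTD} D.~Maamari, D.~Tuninetti, and N.~Devroye, ``Multi-user cognitive interference channels: A survey and new capacity results,'' arXiv:1510.06804, 2015.

\bibitem{HC} S.-N. Hong and G.~Caire, ``Structured lattice codes for some two-user Gaussian networks with cognition, coordination and two hops,'' arXiv:1304.4693, 2013.

\bibitem{Cover} T.~M. Cover, ``The capacity of the relay channel,'' in \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem{WBO} X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{KP} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

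\bibitem{WNPS} M.~P. Wilson, K.~Narayanan, H.~D. Pfister, and A.~Sprintson, ``Joint physical layer coding and network coding for bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{NCL} W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.

\bibitem{ZG} J.~Zhu and M.~Gastpar, ``Typical sumsets of linear codes,'' arXiv:1511.08435, 2015.

\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theorems for Shannon entropy,'' arXiv:0906.4387, 2009.

\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, no.~3, 1996.

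\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419, 2015.

\bibitem{CDL} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688, 2017.

\bibitem{MLK} P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.

\bibitem{Siegel} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, no.~2, 1945.

\end{thebibliography}

\end{document}
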